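\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\zZ}{\mathbb{Z}}
\newcommand{\eE}{\mathbb{E}}

\title{The Price of Missing Novel Pairs in Mixed Membership Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Ishwar and Saligrama showed how to learn the $K$ latent rankings of a mixed membership model when each ranking has a novel pair, that is, a pair of items on which it disagrees with all the others. We determine the worst-case cost of allowing $s$ rankings to have no such pair. We assume that the rankings remain identifiable and that the prior on user weights is unknown and well conditioned. The number of comparisons needed for exact recovery is $s^{s}2^{\pm O(s)}$, up to factors polynomial in the other parameters. For each fixed $s$ recovery takes polynomial time, and the best exponent of $K$ grows with $s$ at exactly the same rate as the best exponent for finding an $s$-clique. Finally, adding one ranking to a separable model can make recovery NP-hard under randomized reductions, although polynomially many users still determine the rankings.
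\end{abstract}

\section{Introduction}

Clicks and purchases reveal a few pairwise preferences of each of many users. \citet{DIS} model such data by $K$ latent rankings of $Q$ items. Each user has her own weights on these rankings, and she answers every comparison by drawing a ranking from those weights. They recover the rankings from two comparisons per user, for any prior on the weights whose correlation matrix has full rank. Their structural assumption is {\it separability}: each ranking has a {\it novel pair}, which it orders differently from all the other rankings. The goal of this paper is to find out how far this assumption can be relaxed.

Two extremes are understood. Separable models can be learned efficiently. At the other end, the rankings are identifiable whenever they are linearly independent and their span contains no further ranking, but the general recovery method takes time $2^K$ \citep{SHL}. We interpolate by counting the rankings that have no novel pair. We call this number the {\it deficiency} and bound it by $s$. All our results concern identifiable models and the worst case over well-conditioned priors.

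Our first contribution is an equivalence with the clique problem. Any algorithm that detects $t$-cliques in time $O(n^{\kappa t})$ yields a learner whose running time is $K^{\kappa s}$ times a polynomial of fixed degree, for each fixed $s$. Conversely, any such learner detects $s$-cliques in time $n^{\kappa s+O(1)}$. The optimal values of $\kappa$ for the two problems are therefore equal. The same reduction shows that one additional ranking can make a separable model NP-hard to learn.

A second contribution is the sample complexity, which needs no complexity assumption. Up to polynomial factors, $s^s$ users with two comparisons each suffice. In the worst case $s^s2^{-O(s)}$ comparisons are necessary, whatever the number per user. When the other parameters are polynomial in $Q$, a polynomial sample bound thus extends to $s=O(\log Q/\log\log Q)$ and no further.

\section{Related Work}

Separability appears as a signature condition in the work of \citet{JS} and \citet{FJS}, who sort first-order marginals and test for subset sums. Our algorithm borrows their sorting step and uses a rank test on second moments in place of the subset-sum test. \citet{M4} allow approximately novel pairs for Mallows components. That relaxation concerns small nonzero probabilities, which a $0/1$ ranking matrix does not have. \citet{MW} need no separability, but they study users who each follow a single ranking. Table~\ref{tab} lists the closest results.

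\begin{table}[h]
\centering\small
\caption{Closest results. Polynomial factors are omitted, and our running time is for fixed $s$. The bounds of Ding et al.\ are also polynomial in geometric parameters such as an inverse solid angle.}
\label{tab}
\begin{tabular}{|l|l|l|l|l|}
\hline
{\bf Method}&{\bf Assumption on $\sigma$}&{\bf Users}&{\bf Time}&{\bf Lower bounds}\\ \hline
\citet{DIS}&separable&polynomial&polynomial&--\\ \hline
\citet{SHL}&identifiable&span given&$2^K$&--\\ \hline
This paper, Thm.~\ref{thm:time}&identifiable, deficiency $\le s$&$s^{5s}$&$K^{\kappa s}$&as hard as $s$-Clique\\ \hline
This paper, Thm.~\ref{thm:sample}&identifiable, deficiency $\le s$&$s^{s}$&unrestricted&$s^s2^{-O(s)}$\\ \hline
\end{tabular}
\end{table}

{\bf Relation to matrix factorization:} Our identifiability condition is the ranking version of the uniqueness condition of \citet{SHL} for binary factors. We also follow them in describing a candidate by its values on a basis of rows. \citet{GZ} and \citet{KT} give other conditions under which factorization is tractable. General nonnegative factorization is hard, both in general and as a function of the rank \citep{Vav,AGKM}. Our hard instances are in addition binary, identifiable and almost separable, and the learner may see any number of comparisons per user. We know of no earlier bounds in terms of the deficiency.

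{\bf Relation to clique algorithms:} The fastest known method for large fixed $t$ has $\kappa$ approaching $\omega/3$, where $\omega$ is the exponent of matrix multiplication \citep{NP}. It is often conjectured to be optimal \citep{ABV}. Turning a quadratic equation into clique detection by splitting the variables is due to \citet{Wil}, and merging many constraints by squaring appears in \citet{ALW}.

{\bf Relation to ill-conditioned matrices:} \citet{AV}, building on \citet{Has}, constructed $n\times n$ binary matrices with least singular value $n^{-(1/2-o(1))n}$. This alone does not give our lower bound, because the spans that we compare must contain no unintended binary point. We give a different construction that has the same exponent and this extra property.

Section~\ref{sec:model} defines the model. Section~\ref{sec:geo} explains the geometry, and Section~\ref{sec:alg} states the algorithm and the theorems. The longer proofs are in the supplementary material.

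\section{The Model and Its Deficiency}\label{sec:model}

Let $W=Q(Q-1)$. We identify a ranking with the vector $y\in\{0,1\}^W$ that has $y_{ij}=1$ when $i$ is preferred to $j$. The latent rankings are the columns of a $W\times K$ matrix $\sigma$. Each of $M$ independent users behaves as follows.
\begin{enumerate}
\item She draws a probability vector $\theta\in\rR^K$ from a prior.
\item Independently $N\ge2$ times, she draws a pair $\{i,j\}$ from a distribution $\mu$. She reports $(i,j)$ with probability $(\sigma\theta)_{ij}$, and $(j,i)$ otherwise.
\end{enumerate}
Put $a=\eE\theta$ and $R=\eE\theta\theta^\top$. A {\it novel pair} of ranking $k$ is a row of $\sigma$ equal to $e_k^\top$.

\begin{definition}
The \emph{deficiency} of $\sigma$ is the number of its columns that have no novel pair. We call $\sigma$ \emph{identifiable} if its columns are linearly independent and their span contains no other ranking.
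\end{definition}

All rankings have coordinate sum $W/2$, so $\sigma c$ can be a ranking only if $\sum_kc_k=1$. Separability means deficiency zero. It implies identifiability, because the novel pairs display the coefficients $c_k$.

Both parts of identifiability are needed. If the columns are dependent, then different weights $\theta$ describe the same user. Suppose instead that $\sigma c$ is another ranking. Choose $k$ with $c_k>0$, and let $J$ be the identity matrix with column $k$ replaced by $c$. Then $J$ is invertible and maps an open part of the simplex, where $\theta_k$ is small, into the simplex. Let $\theta$ be uniform on this part. The models $(\sigma J,\theta)$ and $(\sigma,J\theta)$ have full-rank priors and different rankings, yet they generate the same data for every $N$.

We study the class of models in which
\begin{equation}\label{eq:class}
\sigma\text{ is identifiable with deficiency at most }s,\qquad R\succeq\lambda I,\qquad \min_{i\ne j}\mu_{ij}\ge\mu_0 .
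\end{equation}
A {\it learner} knows $Q,K,s,\lambda,\mu_0$. For every model in the class, it must return the set of columns of $\sigma$ with probability at least $2/3$. Its running time includes reading the data. We write
\[
\nu=\frac{QK}{\lambda\mu_0},\qquad D=\lceil s^{s/2}\rceil\quad(0^0=1),\qquad p=\sigma a,\qquad\Sigma=\sigma R\sigma^\top .
\]
Unmarked norms are Euclidean or spectral, and $C$ denotes a large absolute constant.

\begin{lemma}\label{lem:mom}
Let $0<\delta<1$ and $M\ge C(\mu_0\delta)^{-2}\log Q$. From two comparisons per user one can compute a symmetric $\widehat\Sigma$ and a vector $\hat p$ which, with probability at least $0.9$, are entrywise within $\delta$ of $\Sigma$ and within $2\delta$ of $p$.
\end{lemma}
\begin{proof}
Given the unordered pairs in a user's first two comparisons, the outcome $(u,v)$ has probability $\Sigma_{uv}$. By Chernoff's bound, with probability at least $0.95$ every choice of two pairs occurs for at least $M\mu_0^2/2$ users. Apply Hoeffding's inequality and a union bound to the conditional frequencies, and symmetrize. Finally, $p_u=\Sigma_{u,(1,2)}+\Sigma_{u,(2,1)}$.
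\end{proof}

\section{A Lattice Perspective}\label{sec:geo}

The range of $\Sigma$ is the span of the rankings. We look for coordinates on this span in which every latent ranking is sparse. For a set $B$ of $K$ rows with $\sigma_B$ invertible, put
\[
A=\sigma\sigma_B^{-1},\qquad\Delta=|\det\sigma_B| .
\]
Then $\Delta A$ is integral, $A_B=I$, and the span consists of the vectors $y$ with $y=Ay_B$. We call $B$ a {\it good basis} if it contains a novel pair of every ranking that has one.

\begin{lemma}\label{lem:good}
For a good basis, every column of $\sigma_B$ has at most $s+1$ ones. Moreover $\Delta\le D$ and $\|\sigma_B^{-1}\|\le K^2D/\Delta$.
\end{lemma}
\begin{proof}
After reordering rows and columns,
\[
\sigma_B=\begin{pmatrix}I&0\\Y&Z\end{pmatrix},\qquad
\sigma_B^{-1}=\begin{pmatrix}I&0\\-Z^{-1}Y&Z^{-1}\end{pmatrix},
\]
where $Z$ has order at most $\min(s,K)$. By Hadamard's inequality, all minors of $Z$ are at most $D$ in absolute value. Hence $\Delta\le D$, and the entries of $\sigma_B^{-1}$ are at most $KD/\Delta$ in absolute value.
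\end{proof}

Without separability, the extreme-point test of \citet{DIS} no longer singles out the novel pairs. A good basis can nevertheless be found without knowing which of its rows are novel.

\begin{lemma}\label{lem:sort}
Suppose $\|\hat p-p\|_\infty<\lambda/2$. Scan the rows of $\sigma$ in increasing order of $\hat p$, keeping each row that is not in the span of the earlier ones. The result is a good basis.
\end{lemma}
\begin{proof}
We have $a_l\ge R_{ll}\ge\lambda$ for all $l$. A novel pair $w$ of ranking $k$ has $p_w=a_k$. A non-novel row with $\sigma_{wk}=1$ has $p_w\ge a_k+\lambda$. So if $k$ has a novel pair, then the first scanned row with a one in column $k$ is novel. That row is kept, because all earlier rows vanish in column $k$.
\end{proof}

It remains to find the sparse binary vectors $z$ for which $Az$ is a ranking. On the integer lattice, being a ranking is a single quadratic equation. Define
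\[
\Phi(y)=\sum_wy_w(y_w-1)+\sum_{i<j}(y_{ij}+y_{ji}-1)^2+\sum_{i<j<k}(y_{ij}+y_{jk}+y_{ki}-1)(y_{ij}+y_{jk}+y_{ki}-2).
\]

\begin{lemma}\label{lem:quad}
A vector $y\in\rR^W$ is a ranking if and only if $y\in\zZ^W$ and $\Phi(y)=0$.
\end{lemma}
\begin{proof}
Every summand is nonnegative on $\zZ^W$. They all vanish exactly when $y$ is a tournament with no directed triangle.
\end{proof}

A quadratic equation involves the coordinates of $z$ only two at a time. This is what turns the search into a clique problem.

\section{Algorithm and Analysis}\label{sec:alg}

\begin{algorithm}[h]
\caption{Ranking recovery with deficiency at most $s$}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\widehat\Sigma$ and $\hat p$ as in Lemma~\ref{lem:mom}. Set $\tau=\lambda/(K^4D^2)$ and $B=\emptyset$.
\STATE For each row $w$ in increasing order of $\hat p_w$, add $w$ to $B$ if $\widehat\Sigma_{B\cup\{w\},B\cup\{w\}}\succ(\tau/2)I$.
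\STATE Obtain $A$ by rounding each entry of $\widehat\Sigma_{\cdot B}\widehat\Sigma_{BB}^{-1}$ to the nearest fraction with denominator at most $D$.
\STATE Output all rankings $Az$ for which $z\in\{0,1\}^K$ has at most $s+1$ ones. Find them by the clique search of Section~\ref{sec:search}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Running time]\label{thm:time}
Consider the class \eqref{eq:class}.
\begin{enumerate}
\item[(a)] Fix $t\ge3$ and $\kappa\ge2/t$. Suppose that $t$-cliques in $n$-vertex graphs can be detected in randomized time $O(n^{\kappa t})$. Then Algorithm~\ref{alg} is a learner with $N=2$,
\[
M=O\bigl(s^{5s}K^{16}(\lambda\mu_0)^{-2}\log Q\bigr),\qquad\text{and running time}\quad K^{\kappa s}(s+1)^{O(s)}\nu^{O(1)} .
\]
The implied constants depend only on $t$ and the clique algorithm.
\item[(b)] For $s\ge2$, detecting an $s$-clique in an $n$-vertex graph has a randomized reduction to $(C\log n)^s$ runs of a learner. These runs have $K\le2sn+1$, $Q\le4K^2$, $\lambda=1/(6K^3)$ and uniform $\mu$. The overhead is polynomial in $K$ per run and per comparison, and $N$ is arbitrary. The reduction can also supply $K-1$ of the rankings, and it needs the remaining one only up to normalized Kendall's tau distance $1/64$.
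\end{enumerate}
\end{theorem}

Let $\kappa_{\rm clique}$ be the infimum of the $\kappa$ for which the hypothesis of (a) holds for some $t$. Let $\kappa_{\rm learn}$ be the infimum of the $\kappa$ with the following property: for some constant $c$, every fixed $s$ has a learner with running time $O(K^{\kappa s}\nu^c)$.

\begin{corollary}
We have $\kappa_{\rm learn}=\kappa_{\rm clique}\le\omega/3$. Moreover, no learner runs in time $f(s)\nu^{O(1)}$, for any computable $f$, unless Clique has a randomized fixed-parameter algorithm.
\end{corollary}
\begin{proof}
Part (a) gives $\kappa_{\rm learn}\le\kappa_{\rm clique}$. Triangle detection by matrix multiplication gives $\kappa_{\rm clique}\le\omega/3$. Next, $(C\log n)^s$ is at most $n$ times a function of $s$. So part (b) turns time $O(K^{\kappa s}\nu^c)$ into time $O(n^{\kappa s+c'})$ for $s$-Clique, with $c'\ge2$ independent of $s$. Thus $\kappa_{\rm clique}\le\kappa+c'/s$ for every $s\ge3$. The same substitution proves the last claim.
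\end{proof}

\begin{theorem}[Sample complexity]\label{thm:sample}
Consider the class \eqref{eq:class}, with no limit on running time.
\begin{enumerate}
\item[(a)] There is a learner with $N=2$ and $M=O\bigl(s^sQ^4K^8(\lambda\mu_0)^{-2}\log Q\bigr)$.
\item[(b)] Let $s\ge C$ and $Q\ge Cs\log s$. There is a $K\le s$ such that, for $\lambda=1/(864K^5)$, uniform $\mu$ and every $N$, any learner needs
\[
MN\ge s^s\,2^{-Cs}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $s=s(Q)$. Then $Q^{O(1)}$ comparisons suffice for all parameters with $\nu\le Q^{10}$ if and only if $s=O(\log Q/\log\log Q)$.
\end{corollary}
\begin{proof}
The condition says that $s^s\le Q^{O(1)}$, so (a) gives sufficiency. For necessity, apply (b) with $\min(s,\lfloor\sqrt Q\rfloor)$ in place of $s$. The resulting models have $\nu\le432\,Q^6$.
\end{proof}

One new ranking can destroy the novel pairs of many others. In that situation the statistical and computational limits are far apart.

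\begin{theorem}[One extra ranking]\label{thm:one}
Take $s=K$ in \eqref{eq:class}, and restrict to matrices $\sigma$ that become separable when one column is deleted. This class has a learner with $N=2$ and $M=\nu^{O(1)}$. Unless $\mathrm{NP}=\mathrm{RP}$, it has no learner with running time $\nu^{O(1)}$, for any choice of $N$.
\end{theorem}

{\bf Scope:} The upper bounds in Theorems~\ref{thm:time} and~\ref{thm:sample} come from different estimators, and we do not show that one estimator attains both. The lower bounds concern recovery of the rankings and make no claim about predicting comparisons. They also use the freedom to choose any full-rank prior, which the guarantee of \citet{DIS} allows. For a Dirichlet prior and $N\ge3$, tensor methods recover a well-conditioned $\sigma$ without novel pairs \citep{AFHKL}.

\appendix
\section*{SUPPLEMENTARY MATERIAL}

We first give two tools for building models. We then prove the three theorems in order.

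\section{Useful propositions}

Let $F<Q$ and $\phi\in\rR^F$. We call the coordinates of $\phi$ {\it features}, and we set $\phi_i=1$ for $i>F$. Define $y(\phi)\in\rR^W$ by
\[
y(\phi)_{ij}=\phi_i,\qquad y(\phi)_{ji}=1-\phi_i\qquad(i<j).
\]

\begin{proposition}\label{prop:enc}
The vector $y(\phi)$ is a ranking if and only if $\phi$ is binary. Suppose that $\phi^1,\dots,\phi^K\in\{0,1\}^F$ are affinely independent and that their affine hull contains no other binary point. Then the matrix $\sigma$ with columns $y(\phi^k)$ is identifiable, and $\sigma\theta=y(\sum_k\theta_k\phi^k)$ for every probability vector $\theta$.
\end{proposition}
\begin{proof}
For binary $\phi$, the smallest item of any triple beats both other items or loses to both. So there is no directed triangle. The map $y$ is affine and injective, and all its values have coordinate sum $W/2$. Hence a linear relation among the columns has coefficient sum zero, and a ranking in their span has coefficient sum one. The remaining claims follow.
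\end{proof}

\begin{proposition}\label{prop:prior}
Let $\theta^*$ be a probability vector with $\theta^*_K\ge r>0$. With probability $1/2$ let a user be \emph{pure}, with $\theta$ uniform on $\{e_1,\dots,e_{K-1}\}$. Otherwise let her be \emph{mixed}, with $\theta=\theta^*$. Then $R\succeq\frac{r^2}{6K}I$.
\end{proposition}
\begin{proof}
Write $v=(v',v_K)$ and $\xi=\|v'\|^2+\langle v,\theta^*\rangle^2$. Then $v^\top Rv\ge\xi/(2K)$. Also $r|v_K|\le|\langle v,\theta^*\rangle|+\|v'\|$, so $\|v\|^2\le3\xi/r^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}

\subsection{Exact recovery of the span}

Apply Lemma~\ref{lem:mom} with $\delta=\lambda/(10K^8D^5)$, which gives the stated $M$. Assume that its conclusion holds, and put $E=\widehat\Sigma-\Sigma$. Since $2\delta<\lambda/2$, the scan in Lemma~\ref{lem:sort} gives a good basis $B^*$. By Lemma~\ref{lem:good}, $\Sigma_{B^*B^*}\succeq\tau I$.

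By induction, Step 2 makes the same decisions as that scan. If the scan keeps $w$, the tested block of $\Sigma$ is a principal submatrix of $\Sigma_{B^*B^*}$, so its least eigenvalue is at least $\tau$. Otherwise the block is singular. The error in the block has norm at most $(K+1)\delta<\tau/2$. Hence $B=B^*$ and $\|\widehat\Sigma_{BB}^{-1}\|\le2/\tau$.

Let $A=\sigma\sigma_B^{-1}$ and $\widehat A=\widehat\Sigma_{\cdot B}\widehat\Sigma_{BB}^{-1}$. Since $\Sigma_{\cdot B}=A\Sigma_{BB}$,
\[
\widehat A-A=(E_{\cdot B}-AE_{BB})\widehat\Sigma_{BB}^{-1}.
\]
By Lemma~\ref{lem:good}, each row of $A$ has $\ell_1$ norm at most $K^3D$. So every entry of $\widehat A-A$ has absolute value at most
\[
\sqrt K\cdot2K^3D\delta\cdot\frac2\tau<\frac1{2D^2}.
\]
Distinct fractions with denominators at most $D$ differ by at least $D^{-2}$. Step 3 therefore returns $A$ exactly.

\subsection{The clique search}\label{sec:search}

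Let $\mathcal Z$ be the set of vectors in $\{0,1\}^K$ with at most $\lceil(s+1)/t\rceil$ ones. Then $|\mathcal Z|^t\le(K+1)^{s+t}$. Call $(z_1,\dots,z_t)\in\mathcal Z^t$ a {\it solution} if $A\sum_iz_i$ is a ranking.

Every column of $\sigma=A\sigma_B$ comes from a solution, by Lemma~\ref{lem:good}. Conversely, every solution gives a column of $\sigma$, by identifiability. Since $A_B=I$, the sum $\sum_iz_i$ is then a column of $\sigma_B$. So there are at most $Kt^{s+1}$ solutions, and it suffices to list them. We encode the two conditions of Lemma~\ref{lem:quad} separately.

{\it Integrality.} Since $A\sigma_B$ is integral, the residue of $Az$ modulo $\zZ^W$ depends only on the class of $z$ in $\zZ^K/\sigma_B\zZ^K$. It therefore takes at most $\Delta\le D$ values on $\mathcal Z$.

{\it The quadratic equation.} Let $q\le D$ be the least common denominator of $A$. The polynomial $q^2\Phi(A\sum_iz_i)$ has degree at most two and integer coefficients. Assign each monomial to a pair of blocks that contains its variables. This gives
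\[
q^2\Phi\Bigl(A\sum_iz_i\Bigr)=\sum_{i<j}g_{ij}(z_i,z_j).
\]
On $\mathcal Z^2$, each $g_{ij}$ takes integer values in $[-U,U]$, where $U=(QKD)^{O(1)}$.

Enumerate all choices of occurring residues $\chi_1,\dots,\chi_t$ with sum zero and of integers $c_{ij}\in[-U,U]$ with sum zero. There are at most $D^t(2U+1)^{t^2}$ choices. For each one, build a $t$-partite graph. Part $i$ consists of the $z\in\mathcal Z$ for which $Az$ has residue $\chi_i$. Join $z_i$ to $z_j$ when $g_{ij}(z_i,z_j)=c_{ij}$. By Lemma~\ref{lem:quad}, the $t$-cliques of these graphs are exactly the solutions.

To list the cliques of one graph, halve every part and recurse into those of the $2^t$ subgraphs that contain a clique. This takes $O(2^tKt^{s+1}\log(2|\mathcal Z|))$ detection calls. We repeat each call logarithmically often, so that all are correct with probability at least $0.9$. One call costs $O((t|\mathcal Z|)^{\kappa t})=O((K+1)^{\kappa(s+t)})$. Since $\kappa t\ge2$, the same bound covers building the graph, up to a factor $(QKD)^{O(1)}$. We stop the algorithm if it exceeds the resulting time bound. This proves part (a).

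\subsection{Hiding a clique in one ranking}\label{sec:hide}

Let $H$ be an $s$-partite graph with parts $V_1,\dots,V_s$, where $s\ge2$. Identify each part with $\mathbb F_2^b$, where $b\ge1$. Let $V$ be the vertex set and let $m=s2^b$ be its size. Suppose that $H$ has exactly one $s$-clique $S$.

We use one {\it marker} feature, and one feature for each set in the following list of independent sets:
\begin{itemize}
\item all single vertices and all non-adjacent pairs of vertices;
\item $m$ copies of $\{v\in V_i:\langle\xi,v\rangle=1\}$, for each $i\le s$ and $\xi\in\mathbb F_2^b$. We call these the {\it code features} of part $i$.
\end{itemize}
There are $F\le2m^2$ features. Put $Q=2F$ and $K=m+1$. For $v\in V$, let $\phi^v$ have marker $0$ and value $\mathbb I(v\in I)$ on each listed set $I$. Let $\phi^*$ have marker $1$ and value $|I\cap S|$ on $I$. This value is binary, because $I$ is independent.

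{\it Identifiability.} Consider an affine combination with coefficients $c_v$ and $c_*$. Its marker is $c_*$. Its value on $\{v\}$ is $z_v=c_v+c_*\mathbb I(v\in S)$, and its value on $I$ is $\sum_{v\in I}z_v$. The features determine the coefficients, so the points are affinely independent. Moreover
\[
\sum_vz_v=1+(s-1)c_* .
\]
Suppose that the combination is binary. If $c_*=0$, then $z$ is a unit vector and the point is some $\phi^v$. If $c_*=1$, then $z$ indicates $s$ vertices with no non-adjacent pair. These form $S$, so the point is $\phi^*$. Proposition~\ref{prop:enc} now gives an identifiable matrix $\sigma$.

{\it Deficiency.} The marker gives a novel pair for $\phi^*$. The feature $\{v\}$ gives one for $\phi^v$ unless $v\in S$. So the deficiency is at most $s$, and deleting $\phi^*$ leaves a separable matrix.

{\it Simulation.} Use Proposition~\ref{prop:prior} with $\phi^*$ as the last point, and with $\theta^*$ uniform on $\{*\}\cup(V\setminus S)$. Then $R\succeq I/(6K^3)$. The feature vector of a mixed user has marker $1/(m-s+1)$. Its value on a set $I$ is
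\[
\frac{|I\setminus S|+|I\cap S|}{m-s+1}=\frac{|I|}{m-s+1}.
\]
Neither this vector nor the points $\phi^v$ depend on $S$. So we can generate the data from $H$ alone, for any $M$ and $N$. We can also write down the first $K-1$ rankings.

{\it Decoding.} The exact ranking $y(\phi^*)$ displays $S$. Suppose that we only know a ranking within normalized Kendall's tau distance $1/64$ of it. The two disagree on at most $F^2/32$ unordered pairs. Estimate feature $i$ by a majority vote over the comparisons of item $i$ with the items $F+1,\dots,2F$. Each error requires at least $F/2$ disagreements, so at most $F/16\le m^2/8$ features are wrong.

Each part has $m^2/s$ code features. On them $\phi^*$ agrees with $\phi^v$, where $v$ is the vertex of $S$ in that part. Two vertices of one part differ on half of these features. So nearest-codeword decoding fails in a part only if at least $m^2/(4s)$ of its features are wrong. This happens in at most $s/2$ parts. One run of the learner, followed by decoding a random part, thus gives a vertex of $S$ with probability at least $1/3$.

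Now delete that part, and remove all edges at the non-neighbours of the decoded vertex. Repeat with $s-1$ parts, and try every vertex once a single part remains. After correct steps, the remaining graph again has a unique clique meeting all its parts. So at most $s$ runs find $S$ with probability at least $3^{-s}$.

\subsection{Removing the uniqueness promise}

Given a graph $G$ on $n$ vertices, take $s$ copies of its vertex set. Join copies of adjacent vertices that lie in different parts. Pad each part with isolated vertices to size $2^b<2n$. The new graph has an $s$-clique exactly when $G$ does.

We isolate a clique by subsampling, in the manner of \citet{VV}. For each part in turn, choose $j$ uniformly from $\{1,\dots,b+1\}$. Keep each vertex of the part with probability $\pi=2^{-j}$, and remove all edges at the others. Suppose that $h\ge1$ vertices of this part lay in surviving $s$-cliques. With probability $1/(b+1)$ we have $1/4<h\pi\le1/2$. In that case exactly one of these vertices is kept with probability $h\pi(1-\pi)^{h-1}\ge1/8$.

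So if $G$ has an $s$-clique, exactly one $s$-clique survives with probability at least $(8(b+1))^{-s}$. Repeat the whole procedure $O((24(b+1))^s)$ times. The simulated probabilities lie in $[0,1]$ even when the promise fails, since $|I|\le2^b\le m-s+1$. We stop the learner at its time bound and verify every proposed clique, so there are no false positives. This proves part (b). \qed

\section{Proof of Theorem~\ref{thm:sample}}

\subsection{The upper bound}

A ranking matrix can be badly conditioned, and another ranking can lie very close to its span. We show that only the product of these two small quantities matters, and that the determinant cancels in this product.

\begin{proposition}\label{prop:sep}
Let $\sigma$ and $\sigma'$ be identifiable $W\times K$ matrices with different sets of columns. Let $\Sigma=\sigma R\sigma^\top$ and $\Sigma'=\sigma'R'\sigma'^\top$, where $R,R'\succeq\lambda I$. For any $B$ with $\sigma_B$ invertible,
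\[
\|\Sigma-\Sigma'\|\ge\frac{\lambda}{2\Delta\,\|\sigma_B^{-1}\|\,(1+\max_w\|A_w\|)} .
\]
\end{proposition}
\begin{proof}
Some column $x$ of $\sigma'$ is not a column of $\sigma$, and so it lies outside the span of $\sigma$. Let $P$ project onto the orthogonal complement of that span, and put $d=\|Px\|$. Let $\gamma\ge1/\|\sigma_B^{-1}\|$ be the least singular value of $\sigma$.

For some row $w$, the number $x_w-A_wx_B$ is a nonzero multiple of $1/\Delta$. The functional $y\mapsto y_w-A_wy_B$ vanishes on the span. Hence $d\ge1/(\Delta(1+\|A_w\|))$. With $\epsilon=\|\Sigma-\Sigma'\|$, it remains to prove that $\lambda d\gamma\le2\epsilon$.

Since $\lambda xx^\top\preceq\Sigma'$ and $P\Sigma=0$, we have $\lambda d^2\le\epsilon$. This settles the case $\lambda\gamma^2\le4\epsilon$. Otherwise Weyl's inequality shows that all $K$ nonzero eigenvalues of $\Sigma'$ are at least $3\lambda\gamma^2/4$. Write $x=\Sigma'g$ with $g$ in the range of $\Sigma'$. From $\lambda(g^\top x)^2\le g^\top\Sigma'g=g^\top x$ we get $g^\top\Sigma'g\le1/\lambda$. So $\|g\|\le2/(\lambda\gamma)$, and
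\[
d=\|P(\Sigma'-\Sigma)g\|\le\frac{2\epsilon}{\lambda\gamma}.\qedhere
\]
\end{proof}

Choose a good basis that maximizes $\Delta$. Replacing one of its non-novel rows by a row $w$ gives either a singular matrix or another good basis. By Cramer's rule, the entries of $A_w$ at the non-novel rows are therefore at most $1$ in absolute value. The identity $\sigma_w=A_w\sigma_B$ then bounds the other entries by $K$. Hence $1+\|A_w\|\le2K^2$. Lemma~\ref{lem:good} gives $\Delta\|\sigma_B^{-1}\|\le K^2D$, so
\[
\max_{u,v}|\Sigma_{uv}-\Sigma'_{uv}|\ge\frac{\|\Sigma-\Sigma'\|}{W}\ge\frac{\lambda}{4WK^4D}.
\]
Apply Lemma~\ref{lem:mom} with $\delta=\lambda/(10WK^4D)$. Output the rankings of any model in the class whose second moment is entrywise within $\delta$ of $\widehat\Sigma$. With probability at least $0.9$, the true model qualifies and no model with other rankings does. This proves part (a).

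\subsection{Outline of the lower bound}

We construct $K+1$ binary points that satisfy an affine relation up to an error of $s^{-s/2}2^{O(s)}$. Omitting either of two particular points leaves an identifiable model. The approximate relation makes these two models hard to tell apart.

We start from a random subspace with a large lattice determinant. We extend it by a bounded number of integer vectors with small entries. Finally we represent these vectors by $o(s)$ binary points, which preserves the leading exponent.

\subsection{A random subspace}

We use three published results about matrices with independent uniform entries.
\begin{itemize}
\item \citet[Corollary 4]{KKS}, extending \citet{Odl}: there is a constant $C_0$ such that, for $k\le m-C_0$, the span of $k$ random vectors in $\{\pm1\}^m$ contains no sign vector other than these vectors and their negatives, with probability $1-o(1)$ as $m\to\infty$.
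\item \citet{TV}: a random $k\times k$ sign matrix has $|\det|\ge\sqrt{k!}\,e^{-o(k)}$ with probability $1-o(1)$.
\item \citet[Theorem 1.1]{NW}: for fixed $L\ge1$, a random $n\times(n+L)$ matrix over $\{0,1\}$ maps $\zZ^{n+L}$ onto $\zZ^n$ with probability tending to $\prod_{k>L}\zeta(k)^{-1}>0$.
\end{itemize}
Fix an integer $L\ge\max(2,C_0+1)$. Let $n$ be large and put $m=n+L$.

\begin{lemma}\label{lem:core}
There is a matrix $X\in\{0,1\}^{m\times n}$, with columns $x_1,\dots,x_n$ and column span $V$, such that:
\begin{enumerate}
\item[(i)] the only binary points of $V$ are $x_0:=0$ and $x_1,\dots,x_n$;
\item[(ii)] the columns form a basis of the lattice $V\cap\zZ^m$;
\item[(iii)] $\det(X^\top X)^{1/2}\ge n^{n/2}2^{-O(n)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take random $v_0,\dots,v_n\in\{\pm1\}^m$. Change the signs of coordinates so that $v_0=\mathbf1$, and write $v_k=\mathbf1-2x_k$. Then $X$ is uniform. Apply the first result to $v_0,\dots,v_n$, the second to their first $n+1$ coordinates, and the third to $X^\top$. All three conclusions hold together with positive probability.

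The vectors $v_k$ are then independent and span a volume of at least $\sqrt{n!}\,e^{-o(n)}$. This volume is at most $2^n\sqrt m\det(X^\top X)^{1/2}$, which gives (iii). If $y\in V$ is binary, then $\mathbf1-2y$ is a sign vector and an affine combination of the $v_k$. It equals some $\pm v_k$, and independence excludes the minus sign. This gives (i). Finally, $X$ has an integer left inverse, which gives (ii).
\end{proof}

\subsection{An approximate relation}

Put $T=\lceil\sqrt{n\log(2m)}\rceil+4$.

\begin{lemma}\label{lem:chain}
For some $1\le\ell<L$ there are integer vectors $u_0,\dots,u_\ell\in[-T,T]^m$, reals $\alpha_0,\dots,\alpha_\ell$ and a vector $c\in[-3,3]^n$ such that:
\begin{enumerate}
\item[(i)] the vectors $x_1,\dots,x_n,u_0,\dots,u_\ell$ are linearly independent;
\item[(ii)] if $u_0$ or $u_1$ is omitted, the span of the rest has no binary point outside $V$;
\item[(iii)] $\alpha_0=1$, $-2\le\alpha_1\le-1$, $\sum_g|\alpha_g|\le3$, and
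\[
\epsilon:=\Bigl\|Xc+\sum_g\alpha_gu_g\Bigr\|\le n^{-n/2}2^{O(n)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
{\it Short vectors.} Let $P$ project onto $V^\perp$. By Lemma~\ref{lem:core}(ii), $P\zZ^m$ is a lattice of rank $L$ and covolume $\det(X^\top X)^{-1/2}$. Let $b_1,\dots,b_L$ be independent lattice vectors attaining its successive minima $\beta_1\le\dots\le\beta_L$. The vectors $Pe_i$ span $V^\perp$, so $\beta_L\le1$. Minkowski's second theorem gives $\prod_i\beta_i\le n^{-n/2}2^{O(n)}$.

Let $\ell$ be the number of indices $i<L$ with $\beta_i\le4^{-n}$. For large $n$ we have $\ell\ge1$. Every $\beta_i$ with $i>\ell+1$ exceeds $4^{-n}$. Since $L$ is a constant,
\begin{equation}\label{eq:prod}
\beta_1\cdots\beta_{\ell+1}\le n^{-n/2}2^{O(n)} .
\end{equation}

{\it Avoiding binary points.} For $1\le g\le\ell$, choose an integer $h_g\in[1/\beta_g,2/\beta_g]$ uniformly and independently. Each $h_g$ has at least $4^n$ possible values. Put
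\[
\bar u_g=h_gb_g-b_{g+1}\quad(1\le g\le\ell),\qquad\bar u_0=\bar u_1+b_1 .
\]
These $\ell+1$ lattice vectors have norm at most $4$. They are independent, because their span contains $b_1,\dots,b_{\ell+1}$. Every vector in the span of $\bar u_1,\dots,\bar u_\ell$ has the form $\sum_{i\le\ell+1}\xi_ib_i$ with
\[
\xi_1+\xi_2h_1+\dots+\xi_{\ell+1}h_1\cdots h_\ell=0 .
\]
Fix a binary $y\notin V$. If $Py$ lies in the span of $b_1,\dots,b_{\ell+1}$, its coefficients make the left side a nonzero polynomial in $h$. By the Schwartz--Zippel lemma, this polynomial vanishes with probability at most $L4^{-n}$. Replacing $\bar u_1$ by $\bar u_0$ only replaces $h_1$ by $h_1+1$, so the same bound holds for that span. Since $2\cdot2^mL4^{-n}<1$, we can fix $h$ so that no such $Py$ lies in either span.

{\it Lifting.} For each $g$, choose $f\in\rR^n$ with $\bar u_g+Xf\in\zZ^m$. Round the coordinates of $f$ to adjacent integers, independently and without bias. Let $f_g\in[-1,1]^n$ be $f$ minus its rounding. By Hoeffding's inequality, each coordinate of $Xf_g$ exceeds $\sqrt{n\log(2m)}$ in absolute value with probability at most $2/(2m)^2$. So for some outcome, the integer vector $u_g=\bar u_g+Xf_g$ lies in $[-T,T]^m$. Since $Pu_g=\bar u_g$, parts (i) and (ii) follow.

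{\it The relation.} Let $\eta_g=1/(h_1\cdots h_g)$, so that $\sum_g\eta_g\le1$. Put $\alpha_0=1$, $\alpha_1=-1-\eta_1$, and $\alpha_g=-\eta_g$ for $g\ge2$. Put $c=-\sum_g\alpha_gf_g$. Then the sum telescopes:
\[
Xc+\sum_g\alpha_gu_g=b_1-\sum_{g=1}^\ell\eta_g(h_gb_g-b_{g+1})=\eta_\ell b_{\ell+1}.
\]
Its norm is at most $\beta_1\cdots\beta_{\ell+1}$, and \eqref{eq:prod} completes the proof.
\end{proof}

\subsection{From integer vectors to binary points}

We define points in $\ell+2$ groups. The {\it core} has $n+1$ points, labelled $0,\dots,n$. For $0\le g\le\ell$, {\it gadget} $g$ has $4T$ points, labelled $(g,\pm,j)$ with $1\le j\le2T$. The points with $j\le T$ form half $0$, and the others form half $1$. In total there are $K+1$ points, where $K=n+4T(\ell+1)$. They have three kinds of features.
\begin{enumerate}
\item[(F1)] The indicator of each group.
\item[(F2)] The indicator of $\{(g,+,j),(g,-,j')\}$, for all $g,j,j'$.
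\item[(F3)] A feature $(i,\varsigma,e)$ for each coordinate $i\le m$, sign $\varsigma$ and half $e$. On core point $k$ it equals $x_{k,i}$ if $\varsigma=+$, and $1-x_{k,i}$ if $\varsigma=-$. On gadget $g$ it is the indicator of the points
\[
(g,\operatorname{sign}(\varsigma u_{g,i}),eT+j),\qquad1\le j\le|u_{g,i}| .
\]
\end{enumerate}
There are $O(n\log n)$ features. Let $\Psi$ be the binary matrix whose columns are these points.

Call $\theta\in\rR^{K+1}$ {\it balanced} if, in each gadget $g$, it equals some $\rho_g$ on the plus points and $-\rho_g$ on the minus points. For such a vector put
\[
z(\theta)=\sum_{k=1}^n\theta_kx_k+\sum_g\rho_gu_g,\qquad\theta_{\rm core}=\sum_{k=0}^n\theta_k .
\]
In $\Psi\theta$, the gadget indicators and the features (F2) then vanish, while
\begin{equation}\label{eq:feat}
(\Psi\theta)_{(i,+,e)}=z(\theta)_i,\qquad(\Psi\theta)_{(i,-,e)}=\theta_{\rm core}-z(\theta)_i .
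\end{equation}

\begin{lemma}\label{lem:gadget}
Omit either the point $P_0=(0,+,1)$ or the point $P_1=(1,+,1)$. The remaining $K$ points are affinely independent, and their affine hull contains no other binary point.
\end{lemma}
\begin{proof}
We first work with all $K+1$ points. Let $\theta$ have sum one, and suppose that $\Psi\theta$ is binary. By (F1), one group has total weight one and the others have total weight zero. Call the first group {\it active}.

In gadget $g$, let $\rho_g$ and $\rho_g'$ be the least weights of a plus point and of a minus point. By (F2), $\rho_g+\rho_g'\in\{0,1\}$. The total weight of the gadget is at least $2T(\rho_g+\rho_g')$ and at most one, so $\rho_g'=-\rho_g$. By (F2) again, every weight exceeds the minimum of its sign class by $0$ or $1$. These excesses add up to the total weight of the gadget. Hence $\theta$ is balanced if the core is active. If a gadget is active, then $\theta=e_v+\theta'$, where $v$ is a point of that gadget and $\theta'$ is balanced with $\theta'_{\rm core}=0$.

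{\it A gadget is active.} Use the features (F3) of the half that does not contain $v$. By \eqref{eq:feat}, both $z(\theta')$ and $-z(\theta')$ are binary, so $z(\theta')=0$. Lemma~\ref{lem:chain}(i) and $\theta'_{\rm core}=0$ give $\theta'=0$. Thus $\theta$ is a unit vector.

This also proves affine independence. Suppose that $\psi$ has sum zero and $\Psi\psi=0$, and let $v$ be a gadget point. By the previous paragraph, $e_v+\xi\psi$ is a unit vector for every real $\xi$. So $\psi=0$.

{\it The core is active.} Now suppose also that $\theta$ vanishes at the omitted point $P_g$, where $g\in\{0,1\}$. Then $\rho_g=0$. By \eqref{eq:feat}, $z(\theta)$ is binary, so it lies in $V$ by Lemma~\ref{lem:chain}(ii). By Lemma~\ref{lem:core}(i), it equals some $x_k$ with $0\le k\le n$. Lemma~\ref{lem:chain}(i) and $\theta_{\rm core}=1$ give $\theta=e_k$.
\end{proof}

\subsection{The two models}

Let $n$ be the largest integer with $n+4TL\le s$. Then $K\le s$ and $s-n=O(\sqrt{s\log s})$, so $n^n\ge s^s2^{-O(s)}$. Since $Q\ge Cs\log s$, there are fewer than $Q$ features. Let $\sigma$ encode all points except $P_0$, and let $\sigma'$ encode all points except $P_1$. By Lemma~\ref{lem:gadget} and Proposition~\ref{prop:enc}, both are identifiable. Their column sets differ, and their deficiencies are at most $K\le s$.

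Let $\psi$ be the balanced vector with $\rho_g=\alpha_g$, with $\psi_k=c_k$ for $1\le k\le n$, and with $\psi_0=-\sum_kc_k$. It has sum zero. By Lemma~\ref{lem:chain} and \eqref{eq:feat},
\[
\|\psi\|_\infty\le3K,\qquad\|\Psi\psi\|_\infty\le\epsilon,\qquad\psi_{P_0}=1,\qquad\psi_{P_1}=\alpha_1 .
\]
Put $r=1/(12K^2)$. Let $\theta^*$ have weight $0$ at $P_0$ and weight $-\alpha_1r\in[r,2r]$ at $P_1$. Spread the remaining mass equally over the $K-1$ common points, so that each gets at least $1/(2K)$. Then $\theta^*+r\psi$ has weight $r$ at $P_0$, weight $0$ at $P_1$, and weight at least $1/(4K)$ at each common point.

Apply Proposition~\ref{prop:prior} to both matrices, with the pure users on the common points. The mixed users have weights $\theta^*$ under $\sigma$ and weights $\theta^*+r\psi$ under $\sigma'$. Both correlation matrices have least eigenvalue at least $r^2/(6K)=1/(864K^5)$. Let $\mu$ be uniform.

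Pure users behave identically in the two models. For a mixed user and a fixed pair of items, let $\pi$ and $\pi'$ be the probabilities of a given answer. Each is a sum of weights that are at least $r$, and so is its complement. Hence $\pi,\pi'\in\{0,1\}\cup[r,1-r]$. Also $|\pi-\pi'|\le r\epsilon<r$. So either $\pi=\pi'$, or both lie in $[r,1-r]$. In the second case, the Kullback--Leibler divergence between the answers is at most
\[
\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le\frac{r^2\epsilon^2}{r(1-r)}\le\epsilon^2 .
\]

Reveal to the learner which users are mixed and which ranking each pure user follows. This information has the same law in both models, and given it the comparisons are independent. So the divergence between the two laws of the data is at most $MN\epsilon^2$. A learner forces their total variation distance to be at least $1/3$. By Pinsker's inequality,
\[
MN\ge\tfrac29\,\epsilon^{-2}\ge n^n2^{-O(n)}\ge s^s2^{-O(s)} .
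\]
This proves part (b). \qed

\section{Proof of Theorem~\ref{thm:one}}

{\it Polynomially many users.} Suppose that deleting the last column of $\sigma$ leaves a separable matrix. Take its $K-1$ novel pairs and one more independent row. Then, for binary $z$, $c$ and $g$,
\[
\sigma_B=\begin{pmatrix}I&z\\c^\top&g\end{pmatrix},\qquad
\sigma_B^{-1}=\begin{pmatrix}I&0\\0&0\end{pmatrix}+\frac1{g-c^\top z}\begin{pmatrix}z\\-1\end{pmatrix}\begin{pmatrix}c^\top&-1\end{pmatrix}.
\]
Thus $1\le\Delta=|g-c^\top z|\le K$, $\|\sigma_B^{-1}\|\le2K$ and $1+\|A_w\|\le3K^2$. Proposition~\ref{prop:sep} gives $\|\Sigma-\Sigma'\|\ge\lambda/(12K^4)$ for any two models of the class with different rankings. The estimator of Theorem~\ref{thm:sample}(a), restricted to this class and run with $\delta=\lambda/(25WK^4)$, therefore needs $\nu^{O(1)}$ users.

{\it Hardness.} By \citet{VV}, $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula. Take such a formula with at least two clauses. Create one part for each clause, whose vertices are the satisfying assignments to the variables of that clause. Pad each part with isolated vertices to size $8$, and join consistent assignments in different parts. Exactly one clique meets every part.

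Section~\ref{sec:hide} turns this graph into a model of the class, with $\nu$ polynomial in the size of the formula. Each comparison can be generated in polynomial time. The last ranking displays the clique, and hence the satisfying assignment. \qed

\end{document}
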